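# On the Global Identifiability of Latent ARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A latent time series model is a sum of independent unobserved processes. Guerrier and Molinari (2016) showed that the covariance function identifies a sum of white noise, quantization noise and AR(1) processes with distinct coefficients. We determine all the sums of ARMA processes for which such a statement holds. For any number of components with no autoregressive root in common, we give a condition on the orders that is necessary and sufficient for identifiability at every parameter value. The condition involves both the size and the parity of the orders. For example, two AR(3) processes can always be recovered from their sum, whereas two AR(2) processes or three AR(3) processes cannot. We also characterize identifiability when common roots are allowed, and identifiability at almost every parameter value.

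## 1. Introduction

An estimator built from second moments can only be consistent if different parameter values give different covariance functions. Consistency theorems for extremum estimators take this as a hypothesis (Newey and McFadden, 1994), and it has to be checked model by model.

This paper checks it for *latent* models, meaning sums of independent ARMA processes of which only the total is observed. Such models are used in engineering, ecology and economics (see e.g. Guerrier et al., 2020). The total is again an ARMA process (Granger and Morris, 1976), and the question is whether it determines the summands.

Our starting point is Theorem 2.1 of Guerrier and Molinari (2016). It states that the covariance function is injective for the sum of a white noise, a quantization noise and any number of AR(1) processes with distinct nonzero coefficients. Gourieroux and Jasiak (2023) identify multivariate mixtures of AR(1) sources, together with their distributions. For ARMA$(p_i,q_i)$ components there is a classical order condition (Hotta, 1989): at most one component may have $q_i\ge p_i$. This settles the problem once each autoregressive root has been attributed to its component, but it does not make the attribution unique. Balan, Jourjine and Rosca (1999) studied the recovery of autoregressive sources from the second moments of their sum, and its failure for general ARMA sources. Exchanges of roots also appear as an obstacle to identifiability in mechanical networks (Mahdi, Meshkat and Sullivant, 2014).

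To our knowledge, it was not known which orders give identifiability at *every* parameter value when the attribution of the roots is unknown. We answer this question for any number of components and any orders. Sufficiency of our condition follows from counting poles. Most of the work lies in necessity, which requires two observationally equivalent models for every list of orders that violates the condition.

Section 2 states the identifiability results. Section 3 gives their consequences for estimation and a numerical example, and Section 4 concludes. The proofs are in Appendix A.

## 2. Injectivity of the Covariance Function

With $\mathsf B$ the backshift operator, consider

$$W_t=\sum_{i=1}^K X_t^{(i)},\qquad \phi_i(\mathsf B)X_t^{(i)}=\vartheta_i(\mathsf B)\varepsilon_t^{(i)},$$

where $\phi_i,\vartheta_i$ are real polynomials with constant term 1. The orders $p_i,q_i\ge0$ are fixed, and we use the following conditions.

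**(C1)** The sequences $(\varepsilon_t^{(i)})$ are mutually independent, and each is i.i.d. with mean zero and variance $\sigma_i^2>0$.

**(C2)** The polynomials $\phi_i$ and $\vartheta_i$ are coprime, of exact degrees $p_i$ and $q_i$. The first has no root in $|z|\le1$ and the second has none in $|z|<1$.

**(C3)** The polynomials $\phi_1,\dots,\phi_K$ are pairwise coprime.

For AR(1) components, (C2) and (C3) say that the coefficients are nonzero and distinct, as in Guerrier and Molinari (2016).

Let $\boldsymbol\theta=(\phi_i,\vartheta_i,\sigma_i^2)_{i\le K}$. We write $\boldsymbol\Theta^*$ for the parameter set defined by (C1) and (C2), and $\boldsymbol\Theta$ for the subset where (C3) also holds. Let $\varphi_h(\boldsymbol\theta)$ be the autocovariance of $(W_t)$ at lag $h$. Injectivity is always understood up to permutations of components with the same orders. Put

$$d_i=p_i-q_i,\qquad H=2\sum_{i=1}^Kp_i-\min_i d_i .$$

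A *block* is a set of components of one of three kinds:

- **(B1)** a single component, of any orders;
- **(B2)** any number of AR(1) components;
- **(B3)** an AR$(b)$ and an AR$(a)$ component, with $1\le b\le a$ and $a$ odd.

Our condition on the orders is the following.

**(O)** The components can be partitioned into blocks $I_1,\dots,I_M$ such that

$$d_j>2\sum_{i\in I_l}p_i\qquad\text{for all } 1\le l<M \text{ and } j\in I_{l+1}.$$

**Theorem 2.1.** *For any $K$ and any orders, the following are equivalent.*

1. *Condition (O) holds.*
2. *The covariance function is injective on $\boldsymbol\Theta$.*
3. *The map $\boldsymbol\theta\mapsto(\varphi_0(\boldsymbol\theta),\dots,\varphi_H(\boldsymbol\theta))$ is injective on $\boldsymbol\Theta$.*

The proof occupies Appendices A.1 to A.5.

**Remark 2.1.** White noise plus quantization noise has the covariance of an MA(1) process, and that covariance determines both noise variances. The theorem of Guerrier and Molinari (2016) is therefore the case where $I_1$ is an MA(1) component and $I_2$ consists of $r$ AR(1) components. Here $H+1=2r+2$, which is the number of parameters.

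The next corollary lists some other cases.

**Corollary 2.1.** *The following hold on $\boldsymbol\Theta$.*

1. *AR$(b)$ + AR$(a)$, with $1\le b\le a$, is identifiable if and only if $a$ is odd or $a>2b$.*
2. *A sum of $K\ge2$ AR$(p)$ processes is identifiable if and only if $p=1$, or $K=2$ and $p$ is odd.*
3. *The model of Remark 2.1 remains identifiable after adding an ARMA$(p,q)$ component other than an AR(1) if and only if $p-q>2r$.*

One can also ask for more, by allowing common roots, or for less, by discarding a null set of parameters. Both questions have simpler answers.

**Theorem 2.2.**

1. *The covariance function is injective on $\boldsymbol\Theta^*$ if and only if (O) holds with all blocks of kind (B1).*
2. *Lebesgue-almost every $\boldsymbol\theta$ is determined within $\boldsymbol\Theta^*$ by its covariance function if and only if both of the following hold:*
   - *at most one component has $d_i\le0$;*
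   - *the components with $p_i\ge1$ and $d_i\le1$ are all AR(1), or there is at most one of them.*

The proof is in Appendix A.6. The first requirement in part 2 is the classical order condition. The three notions of identifiability are different: AR(1) + AR(1) is identifiable on $\boldsymbol\Theta$ but not on $\boldsymbol\Theta^*$, and AR(1) + AR(2) is identifiable almost everywhere but not on $\boldsymbol\Theta$.

**Remark 2.2.** Adding a drift and an independent random walk does not change these criteria. The mean of the differenced series gives the drift. Its spectral density at frequency zero gives the variance of the random walk increments, and the rest of it then gives the spectral density of $(W_t)$.

## 3. Consistency of Estimators for Latent ARMA Models

### 3.1. GMM Estimators

Let $\boldsymbol\varphi(\boldsymbol\theta)=[\varphi_h(\boldsymbol\theta)]_{h=0,\dots,H}$ and let $\hat{\boldsymbol\varphi}$ be the vector of sample autocovariances. Given a positive definite matrix $\boldsymbol\Omega$ and a compact set $\mathcal K\subset\boldsymbol\Theta$ containing the true value $\boldsymbol\theta_0$, the generalized method of moments (GMM) estimator is

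$$\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathcal K}\ (\hat{\boldsymbol\varphi}-\boldsymbol\varphi(\boldsymbol\theta))^{T}\boldsymbol\Omega\,(\hat{\boldsymbol\varphi}-\boldsymbol\varphi(\boldsymbol\theta)).$$

**Corollary 3.1.** *Under (O), $\hat{\boldsymbol\theta}\to\boldsymbol\theta_0$ almost surely, up to permutation. If (O) fails and the innovations are Gaussian, no estimator is consistent up to permutation at every point of $\boldsymbol\Theta$.*

The proof is in Appendix A.7. The second statement covers maximum likelihood and wavelet-moment estimators as well.

### 3.2. Numerical Example

Consider the identity

$$\begin{aligned}&\frac9{x(x-3)(x-6)}+\frac9{(x-2)(x-5)(x-8)}+\frac9{(x-4)(x-7)(x-10)}\\&\qquad=\frac1{(x-2)(x-3)(x-4)}+\frac{25}{x(x-5)(x-10)}+\frac1{(x-6)(x-7)(x-8)}.\end{aligned}\tag{3.1}$$

It holds because both sides have residue $-1$ at $3,5,7$ and residue $1/2$ at $0,2,4,6,8,10$. With $x=12-\cos\lambda$, each term is the spectral density of a stationary AR(3) process. The same nine distinct roots can thus be grouped into three AR(3) components in two ways, with the same covariance function for the sum.

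An example for AR(2) + AR(3) + AR(3) is

$$\begin{aligned}&\frac{12}{(x+1)(x-5)}+\frac{54}{(x+2)(x-4)(x-7)}+\frac2{x(x-1)(x-2)}\\&\qquad=\frac{12}{(x-1)(x-7)}+\frac6{(x-2)(x-4)(x-5)}+\frac2{x(x+1)(x+2)}.\end{aligned}\tag{3.2}$$

On both sides, the residues at $-2,-1,0,1,2,4,5,7$ are $1,-2,1,-2,1,-3,2,2$.

## 4. Conclusion

Whether a latent ARMA model without common autoregressive roots is identified by its covariance function can be read from its orders. Components must be separated by large gaps in $p_i-q_i$, with two exceptions: families of AR(1) processes, and pairs of autoregressions whose larger order is odd. When the condition holds, finitely many autocovariances give a consistent estimator. When it fails, some parameter values cannot be distinguished by any second-order method.

## Appendix A: Proofs

### A.1. Reduction to rational functions

Polynomials and rational functions have real coefficients, and $\mathcal P_n$ denotes the polynomials of degree at most $n$. Poles are finite, possibly complex, and counted with multiplicity.

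A nonzero function $f=N/D$ in lowest terms has *type* $(\deg D,\deg N)$. Its *order* is $\operatorname{ord}f=\deg D-\deg N$, the order of vanishing at infinity. The type is thus determined by the number of poles and the order, and

$$f\neq0\quad\Longrightarrow\quad\operatorname{ord}f\le\text{number of poles of }f.\tag{A.1}$$

Define rational functions $f_i$ by

$$f_i(\cos\lambda)=\sigma_i^2\,\frac{|\vartheta_i(e^{\mathrm i\lambda})|^2}{|\phi_i(e^{\mathrm i\lambda})|^2},\qquad\text{so that}\qquad\varphi_h=\frac1\pi\int_0^\pi\cos(h\lambda)\sum_if_i(\cos\lambda)\,d\lambda .$$

A root $z$ of $\phi_i$ gives the pole $(z+z^{-1})/2$ of $f_i$, and the roots of $\vartheta_i$ give its zeros in the same way. Hence $f_i$ has type $(p_i,q_i)$, and (C3) says that no two of the $f_i$ share a pole.

By the Fejér–Riesz theorem, a nonzero polynomial in $\cos\lambda$ that is nonnegative is uniquely of the form $\sigma^2|\vartheta(e^{\mathrm i\lambda})|^2$, where $\vartheta$ has the same degree, constant term 1 and no root in $|z|<1$. So $f_i$ determines $(\phi_i,\vartheta_i,\sigma_i^2)$, and every rational function that is finite and positive on $[-1,1]$ arises in this way.

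A *relation* for a list of types is a pair of tuples $(f_i)$, $(\tilde f_i)$ of these types such that:

- **(R1)** $\sum f_i=\sum\tilde f_i$;
- **(R2)** within each tuple, no two functions share a pole;
- **(R3)** all the functions are finite and positive at some common real point $x_0$.

A relation is a *collision* if the two tuples are not rearrangements of each other.

**Lemma A.1.** *The covariance function is injective on $\boldsymbol\Theta$ if and only if the list of orders has no collision. If a sublist has a collision, so does the whole list.*

*Proof.* Two inequivalent parameters with the same covariance function give a collision. Conversely, substituting $x_0+\delta x$ for $x$, with $\delta>0$ small, makes all the functions in a collision finite and positive on $[-1,1]$. They then come from two inequivalent parameters. For the last claim, append the same functions to both tuples, chosen positive at $x_0$ and with new, distinct poles. $\square$

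### A.2. Theorem 2.1: sufficiency and the number of lags

Assume (O) and consider a relation. Put $P_l=\sum_{i\in I_l}p_i$. Since $p_j\ge d_j$, the $P_l$ increase, and so $d_j>2P_1$ for all $j\notin I_1$. The function

$$\sum_{i\in I_1}(f_i-\tilde f_i)=\sum_{j\notin I_1}(\tilde f_j-f_j)$$

has at most $2P_1$ poles and is $O(x^{-2P_1-1})$ at infinity. It vanishes by (A.1). Repeating the argument shows that (R1) holds separately in each block.

For a block of kind (B1) nothing remains to be shown. For kind (B2), the components are the terms of the partial fraction expansion of their sum.

For kind (B3), let $f_1+f_2=\tilde f_1+\tilde f_2$, with types $(b,0)$ and $(a,0)$. By (R2), each pole of the sum belongs, with its whole principal part, to exactly one function on each side. Let $k$ be the number of poles shared by $f_2$ and $\tilde f_1$. Then:

- $f_2-\tilde f_2$ has $2k$ poles and is $O(x^{-a})$;
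- $f_2-\tilde f_1$ has $a+b-2k$ poles and is $O(x^{-b})$.

If neither difference vanishes, (A.1) gives $2k\ge a$ and $2k\le a$. This is impossible because $a$ is odd. Hence there is no collision, and statement 1 implies statement 2.

Statement 3 clearly implies statement 2. For the converse, take two parameters with the same $\varphi_0,\dots,\varphi_H$. Write $\sum f_i-\sum\tilde f_i=R/D$, where $D$ is the product of all the denominators, taken positive on $[-1,1]$. Then $\deg R\le H$, so $R(\cos\lambda)$ is a linear combination of the functions $\cos(h\lambda)$ with $h\le H$. It follows that $\int_0^\pi (R^2/D)(\cos\lambda)\,d\lambda=0$. Thus $R=0$, and the two covariance functions agree at all lags. $\square$

### A.3. Collisions obtained by exchanging poles

We first record a standard fact from Padé approximation and Prony's method.

**Lemma A.2.** *Let $u=N/B$ be in lowest terms, with $B$ monic of degree $k\ge1$ and $\deg N<k$. For all small $t\in\mathbb R^{2k}$ there is a function $\tilde u$ of the same form, whose coefficients tend to those of $u$ as $t\to0$, such that*

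$$\tilde u-u=\sum_{j=1}^{2k}t_jx^{-j}+O(x^{-2k-1}).$$

*If $t=(0,\dots,0,\epsilon)$ with $\epsilon\ne0$, then $u$ and $\tilde u$ have no common pole.*

*Proof.* Consider the map from $(N,B)$ to the first $2k$ coefficients of $u$ at infinity. If $(\dot N,\dot B)\in\mathcal P_{k-1}^2$ is in the kernel of its differential, then $(B\dot N-N\dot B)/B^2=O(x^{-2k-1})$. This function vanishes by (A.1). Hence $B$ divides $\dot B$, which forces $\dot B=\dot N=0$. The inverse function theorem gives the first claim. In the second claim $\tilde u-u$ has order $2k$, so it has $2k$ poles by (A.1). $\square$

**Lemma A.3.** *Two types with $d_1\le d_2\le2p_1$ have a collision, unless $q_1=q_2=0$ and $p_2$ is odd.*

*Proof.* If $d_2\le0$, take $f_1,f_2$ without common poles and positive at some point, and use $(f_1+\epsilon,f_2-\epsilon)$ as the second tuple.

Otherwise put $k=\lceil d_2/2\rceil\le\min(p_1,p_2)$. The hypothesis gives $q_1+p_2=q_1+q_2+d_2\ge2k$. Choose $N_i$ of degree $q_i$ and $C_i$ of degree $p_i-k$, such that all the roots of $N_1N_2C_1C_2$ are real and simple. Then $N_1C_2$ changes sign at least $k$ times. After multiplying $N_2$ by a small nonzero constant, so does $N_1C_2-N_2C_1$.

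Let $B$ be the monic polynomial whose roots are $k$ distinct real roots of $N_1C_2-N_2C_1$. It is coprime to $N_1N_2C_1C_2$, because $N_1C_2$ and $N_2C_1$ are coprime. The functions $f_i=N_i/(BC_i)$ are therefore distinct and have the required types. Their difference is regular at the roots of $B$, so their principal parts at these roots have the same sum $u$. In particular, both are positive at some $x_0$ close to a root of $B$.

Take $\tilde u$ from the last sentence of Lemma A.2 and put $h=\tilde u-u$. For small $\epsilon\ne0$, the function $f_i+h$ has $p_i$ poles and is positive at $x_0$. It has order $d_i$, since $d_i\le2k$. Hence $(f_1+h,f_2)$ and $(f_1,f_2+h)$ form a collision. $\square$

**Lemma A.4.** *Let $p\ge2$, $d=p-q\ge1$ and $k=\lceil d/2\rceil$. The list made of $k$ types $(1,0)$ and the type $(p,q)$ has a collision.*

*Proof.* Take $f=N/D$ of type $(p,q)$, where $N$ and $D$ are monic with simple real roots and all the roots of $N$ lie to the left of those of $D$. The residues of $f$ alternate in sign, and $\lceil p/2\rceil\ge k$ of them are positive.

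Let $u=u_1+\dots+u_k$ be a sum of $k$ principal parts of $f$ with positive residues, and take $\tilde u$ from the last sentence of Lemma A.2. For small $\epsilon\ne0$ we have $\tilde u=\tilde u_1+\dots+\tilde u_k$, where each $\tilde u_j$ has type $(1,0)$ and a positive residue. The tuples

$$(\tilde u_1,\dots,\tilde u_k,\ f)\qquad\text{and}\qquad(u_1,\dots,u_k,\ f-u+\tilde u)$$

form a collision, with $x_0$ to the right of all the poles. $\square$

### A.4. Collisions for three components

This section shows that the exceptional pairs of Lemma A.3 do not tolerate a nearby third component.

**Proposition A.5.** *Let $m\ge2$, $a=2m-1$ and $m\le b\le a$. If $a\le p-q\le2(a+b)$, then the list $(b,0),(a,0),(p,q)$ has a collision.*

We write $[b,a,c]$ for the list $(b,0),(a,0),(c,0)$. The first lemma treats large $c$ by deforming an identity for Chebyshev polynomials. The second raises the orders of a given relation, and will cover small $c$.

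**Lemma A.6.** *Let $m,a,b$ be as in Proposition A.5 and let $3m<c\le2(a+b)$. Put*

$$k=\max(2m,\lceil c/2\rceil),\qquad\beta=\min(b,k-m),\qquad\alpha=k-\beta .$$

*Then $[b,a,c]$ has a collision which, up to a common sign, has the form*

$$\frac1{E_0E}+\frac1{D_0D}+\frac1{A\tilde D\tilde E}=\frac1{E_0\tilde E}+\frac1{D_0\tilde D}+\frac{1+\epsilon}{ADE}.\tag{A.2}$$

*The seven polynomials are pairwise coprime. The degree of $D$ and $\tilde D$ is $\alpha$, that of $E$ and $\tilde E$ is $\beta$, and those of $D_0,E_0,A$ are $a-\alpha$, $b-\beta$, $c-k$.*

*Proof.* Note that $m\le\alpha\le a$ and $m\le\beta\le b$. Put $n=2k-a=2(k-m)+1$. We look for $U\in\mathcal P_{2\alpha-a}$ and $V\in\mathcal P_{2\beta-a}$, and set

$$\tilde D=D+\epsilon UD_0\in\mathcal P_\alpha,\qquad\tilde E=E+\epsilon VE_0\in\mathcal P_\beta .$$

Consider the following equations, in $\mathcal P_n$ and $\mathcal P_k$ respectively:

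$$UE\tilde E+VD\tilde D=1,\tag{A.3}$$

$$\epsilon^{-1}\{(1+\epsilon)\tilde D\tilde E-DE\}=A.\tag{A.4}$$

They imply (A.2), because

$$\Big(\frac1{E_0E}-\frac1{E_0\tilde E}\Big)+\Big(\frac1{D_0D}-\frac1{D_0\tilde D}\Big)=\frac{\epsilon V}{E\tilde E}+\frac{\epsilon U}{D\tilde D}=\frac{\epsilon}{D\tilde DE\tilde E}=\frac{1+\epsilon}{ADE}-\frac1{A\tilde D\tilde E}.$$

Both equations are polynomial in $\epsilon$. At $\epsilon=0$ they read

$$UE^2+VD^2=1,\tag{A.5}$$

$$E(D+UD_0)+VDE_0=A.\tag{A.6}$$

We solve these first and then apply the implicit function theorem.

*Step 1: solving (A.5).* Let $T_n$ be the Chebyshev polynomial defined by $T_n(\cos\lambda)=\cos n\lambda$. As $n$ is odd, each of $1-T_n$ and $1+T_n$ has one simple root and $k-m$ real double roots. Since $k-m\ge\max(\alpha,\beta)$, we can write

$$\tfrac12(1-T_n)=UE^2,\qquad\tfrac12(1+T_n)=VD^2,$$

where $E$ and $D$ have simple real roots and degrees $\beta$ and $\alpha$. Then (A.5) holds, $\deg U=2\alpha-a$ and $\deg V=2\beta-a$. The polynomials $U,E,V,D$ are pairwise coprime.

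*Step 2: a first choice of $D_0$.* Put $\omega=c-k-\beta=\alpha-(2k-c)\le\alpha$. We claim that there is a polynomial $D_0$ of degree $a-\alpha$, coprime to $DE$, such that $F=D+UD_0$ has degree $\omega$.

If $c\le4m$, then $\alpha=\beta=m$ and $\omega=c-3m\ge1=\deg U$. If $c>4m$, then $\omega\ge\alpha-1$, while $\deg U=\alpha-(a-\alpha)$. Hence $\omega\ge\deg U$, except when $\alpha=a$ and $\omega=a-1$.

Suppose $\omega\ge\deg U$. Divide to get $D=UQ+R$, with $\deg Q=a-\alpha$. Take $D_0=G-Q$, where $G$ is a generic polynomial of degree $\omega-\deg U\le a-\alpha$. Then $D_0$ has degree $a-\alpha$ and does not vanish at the roots of $DE$, and $F=R+UG$ has degree $\omega$.

In the exceptional case, $U$ and $D$ both have degree $a$. Also $k-m-\beta=a-m>0$, so $E$ uses only some of the double roots of $1-T_n$. Exchanging one of them for an unused one changes the sum of the roots of $U$. We may therefore assume that this sum differs from the sum of the roots of $D$. The constant $D_0$ that cancels the leading term of $D+UD_0$ then gives $\deg F=a-1$. This proves the claim.

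In both cases $F$ is coprime to $D_0$ and to $D$.

*Step 3: solving (A.6).* The linear map

$$\mathcal P_{a-\alpha}\times\mathcal P_{c-k}\to\mathcal P_k,\qquad(D_0,A)\mapsto EUD_0-A\tag{A.7}$$

is onto. Indeed, division by $EU$ gives a quotient in $\mathcal P_{a-\alpha}$ and a remainder of degree at most $\beta+\deg U-1\le\beta+\omega=c-k$.

For $E_0=0$, equation (A.6) is solved by the $D_0$ of Step 2 and $A=EF$. This $A$ has degree $c-k$ and is coprime to $D_0D$. Fix $E_*$ of degree $b-\beta$, coprime to $D_0DEF$, and set $E_0=\eta E_*$. By (A.7), we can restore (A.6) by changing $D_0$ and $A$ by $O(\eta)$.

For small $\eta\neq0$, the degrees and the coprimality relations obtained so far persist. Moreover $A\equiv VDE_0\pmod E$ is now coprime to $E$. We thus have a solution of (A.5) and (A.6) in which $D_0,E_0,D,E,A$ are pairwise coprime and have the stated degrees.

*Step 4: deformation.* Keep $E_0$ fixed. The differential of the left side of (A.5) is

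$$E\,(E\dot U+2U\dot E)+D\,(D\dot V+2V\dot D).$$

By coprimality and Bézout's identity, the two brackets range over $\mathcal P_{n-\beta}$ and $\mathcal P_{n-\alpha}$. Since $D$ and $E$ are coprime and $n\ge\alpha+\beta$, the whole expression ranges over $\mathcal P_n$.

Equation (A.5) does not involve $(D_0,A)$, and the differential of (A.6) in these variables is the surjection (A.7). The system therefore has a surjective differential in $(U,E,V,D,D_0,A)$ at $\epsilon=0$. By the implicit function theorem, (A.3) and (A.4) have a solution for all small $\epsilon$, which tends to the solution of Step 3.

For small $\epsilon\ne0$, $\tilde D$ is coprime to $D$ because $UD_0$ is, and $\tilde E$ is coprime to $E$ because $VE_0$ is. The other coprimality relations and the degrees persist by continuity.

*Step 5: positivity.* Take $\epsilon=0$ and let $y$ be a root of $D$. Equations (A.5) and (A.6) give $A(y)E(y)=D_0(y)$. So the functions $1/(D_0D)$ and $1/(ADE)$ have the same sign near $y$, and both change sign at $y$. The function $1/(E_0E)$ does not change sign there.

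All three therefore have the same sign at some point $x_0$ near $y$. For small $\epsilon$, so do the six terms of (A.2), and (R3) holds after multiplying by $-1$ if necessary.

Finally, the third term on the left of (A.2) shares poles with both of the first two terms on the right. The relation is therefore a collision. $\square$

The next lemma needs some notation. Consider a relation for $[b,a,c]$ with $1\le b\le a\le c$. Let $A_{ij}$ be the monic greatest common divisor of the denominators of $f_i$ and $\tilde f_j$. By (R1) and (R2), the nine $A_{ij}$ are pairwise coprime, and up to constants $f_i=1/\prod_jA_{ij}$ and $\tilde f_j=1/\prod_iA_{ij}$. Put

$$\Lambda=A_{11}A_{12}A_{21}A_{33},\qquad(g_1,\dots,g_6)=(f_1,-\tilde f_3,f_2,-\tilde f_2,f_3,-\tilde f_1),\qquad\Sigma_i=g_1+\dots+g_i .$$

Then $\Sigma_0=\Sigma_6=0$, and every $\Sigma_i$ is $O(x^{-b})$. We call the relation *exact* if $\Sigma_1,\dots,\Sigma_5$ all have order exactly $b$. This is automatic when $b<a$.

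**Lemma A.7.** *Suppose that $\deg A_{33}\ge1$, $f_1\ne\tilde f_1$ and $f_2\ne\tilde f_2$. Let $s\ge\max(1,\deg\Lambda-b)$ and $0\le s'\le s$. If $s'=s$, or if the relation is exact, then $[b+s+s',\,a+2s,\,c+2s]$ has a collision.*

*Proof.* Put $(L_0,\dots,L_5)=(A_{11},A_{13},A_{23},A_{22},A_{32},A_{31})$ and $L_6=L_0$. The denominator of $g_i$ is $L_{i-1}L_i$ multiplied by $A_{12}$ for $i=1,4$, by $A_{33}$ for $i=2,5$, and by $A_{21}$ for $i=3,6$.

For $1\le j\le5$, the roots of $L_j$ are poles only of $g_j$ and $g_{j+1}$. Since also $\Sigma_i=-(g_{i+1}+\dots+g_6)$, they are not poles of $\Sigma_i$ unless $j=i$. Hence $N_i=\Lambda L_i\Sigma_i$ is a polynomial.

The functions $\Sigma_0,\dots,\Sigma_5$ are distinct. Indeed, the difference of two of them is, up to sign, a sum of one, two or three cyclically consecutive $g_i$. Such a sum contains at most one of $g_2$ and $g_5$. If it contains one, it has poles at the roots of $A_{33}$. Otherwise it is a single term, or $f_1-\tilde f_1$, or $f_2-\tilde f_2$.

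The polynomials $L_iN_j-L_jN_i$, for $0\le i<j\le5$, are therefore nonzero. Let $Z$ be the finite set made of their roots, the roots of $\Lambda$, and the points $0$ and $x_0$. Choose a polynomial $S$ of degree $s'$ with no root in $Z$. With $t=s+b-\deg\Lambda\ge0$ and a small $\tau\ne0$, define

$$G_i=S+\tau x^t\Lambda\Sigma_i,\qquad L_i'=L_iG_i=SL_i+\tau x^tN_i,\qquad g_i'=\frac{g_i}{G_{i-1}G_i}.$$

We check that the $g_i'$, grouped and signed like the $g_i$, form a collision.

*Sum.* We have $\tau x^t\Lambda g_i'=1/G_{i-1}-1/G_i$ and $G_0=G_6$. Hence $\sum g_i'=0$.

*Types.* The function $g_i'$ is obtained from $g_i$ by replacing $L_{i-1}L_i$ with $L_{i-1}'L_i'$. We have $\deg L_0'=\deg L_0+s'$. For $1\le i\le5$ we have $\deg(x^tN_i)\le\deg L_i+s$, with equality if the relation is exact. Under either hypothesis, $\deg L_i'=\deg L_i+s$ for small $\tau\neq0$. This gives the stated types.

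*Poles.* The polynomials $S$ and $x^t$ have no common root, so a common root of $L_i'$ and $L_j'$ is a root of $L_iN_j-L_jN_i$. Thus any root shared by two of $L_0',\dots,L_5',A_{12},A_{21},A_{33}$ lies in $Z$. For small $\tau$, $L_i'$ can vanish at a point of $Z$ only if $L_i$ does. These nine polynomials are therefore pairwise coprime, and (R2) holds.

*Signs.* As $\tau\to0$, $G_{i-1}(x_0)G_i(x_0)\to S(x_0)^2>0$. This gives (R3).

Finally, the new $f_3$ shares the roots of $A_{33}$ with the new $\tilde f_3$, and the roots of $L_5'$ with the new $\tilde f_1$. So the tuples are not rearrangements of each other. $\square$

*Proof of Proposition A.5.* Put $d=p-q$. If $d\le2a$, Lemma A.3 applies to the last two types unless $q=0$ and $p$ is odd. If $q=0$ and $p>3m$, Lemma A.6 applies. Since $3m\le2a$, three cases remain.

*Case 1: $q=0$ and $p=a$.* For $m=2$, use (3.1) and (3.2). For $m\ge3$, start from the following relation for $[1,1,1]$:

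$$f_1=\tilde f_2=\frac2{x+1},\qquad f_2=\tilde f_1=\frac2{x+2},\qquad f_3=\tilde f_3=\frac1x .$$

It has $\deg\Lambda=3$. It is exact, because the coefficients of $x^{-1}$ in $\Sigma_1,\dots,\Sigma_5$ are $2,1,3,1,2$. Apply Lemma A.7 with $s=m-1\ge2$ and $s'=b-m$.

*Case 2: $q=0$, $p$ is odd and $a<p\le3m$.* Define $m_0\ge1$ by $p=2m+2m_0-1$, and put

$$s=m-m_0,\qquad a_0=2m_0-1,\qquad c_0=4m_0-1 .$$

Then $a_0+2s=a$ and $c_0+2s=p$. From $p\le3m$ and $m\ge2$ we get $s\ge\max(1,m_0-1)$.

If $m_0=1$, take the collision for $[1,1,3]$ constructed in Lemma A.4. There $\Lambda=A_{33}$ has degree 1. The relation is exact, because its four terms of type $(1,0)$ have positive residues. Apply Lemma A.7 with $s'=b-m$.

If $m_0\ge2$, then $c_0>3m_0$. For each $b_0$ with $m_0\le b_0\le a_0$, Lemma A.6 gives a collision for $[b_0,a_0,c_0]$, with $k=2m_0$ and $\alpha=\beta=m_0$. In this collision $f_1\ne\tilde f_1$ and $f_2\ne\tilde f_2$. Up to constants, $A_{33}=A$ and $\Lambda=E_0A$, so $\deg\Lambda-b_0=m_0-1\le s$.

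If $b<a$, write $b=b_0+s+s'$ with $m_0\le b_0<a_0$ and $0\le s'\le s$. The relation is then exact. If $b=a$, take $b_0=a_0$ and $s'=s$. In both cases Lemma A.7 gives the collision.

*Case 3: $q\ge1$ and $d>2a$.* Put $k=\lceil d/2\rceil$, so that $2m\le k\le a+b$ and $p\ge2k$. Take the collision of Lemma A.6 with $c=2k$, in which $\deg A=k$. The principal parts of $f_3$ and of $\tilde f_3$ at the roots of $A$ have the same sum $u$.

Let $v=\eta\sum_{j=1}^{p-2k}(x-y_j)^{-1}$, where the real points $y_j$ are distinct and differ from $x_0$ and from all the poles. For small $\eta\ne0$, Lemma A.2 gives $\tilde u$ close to $u$ such that

$$h:=\tilde u-u+v=\eta x^{-d}+O(x^{-2k-1}).$$

The functions $f_3+h$ and $\tilde f_3+h$ have $p$ poles and order $d$. Substituting them for $f_3$ and $\tilde f_3$ preserves (R1) to (R3) and gives the required collision. $\square$

### A.5. Theorem 2.1: necessity

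Suppose the list has no collision. By Lemma A.1, no sublist has one. Number the components so that $d_1\le\dots\le d_K$. By induction on $K$, it suffices to find a block $I_1$ such that $d_j>2\sum_{i\in I_1}p_i$ for all $j\notin I_1$.

If $K=1$ or $d_2>2p_1$, take $I_1=\{1\}$. Otherwise Lemma A.3 shows that $q_1=q_2=0$ and that $p_2$ is odd, with $p_1\le p_2\le2p_1$.

If $p_2=1$, let $I_1$ be the set of all AR(1) components. Any other component has $d_j\ge1$ and $p_j\ge2$, so Lemma A.4 forces $d_j>2|I_1|$.

If $p_2\ge3$, take $I_1=\{1,2\}$, which is a block of kind (B3). Every $j\ge3$ has $d_j\ge p_2$, so Proposition A.5 forces $d_j>2(p_1+p_2)$.

This completes the proof of Theorem 2.1. Corollary 2.1 follows by checking (O) in each case. $\square$

### A.6. Proof of Theorem 2.2

*Part 1.* The separation into blocks in Appendix A.2 does not use (R2), which proves sufficiency.

For necessity, order the components by $d_i$ and suppose that $d_{i+1}\le2p_i$ for some $i$. We need a collision for this pair, now without (R2). By Lemma A.3, we may assume that the types are $(b,0)$ and $(2m-1,0)$, with $m\le b\le2m-1$. If $m=1$, take two AR(1) components with the same coefficient and move variance from one to the other.

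If $m\ge2$, let $E$ be monic with $m$ simple real roots. Let $E_0$ be coprime to $E$, of degree $b-m$ and with positive leading coefficient. Put $\tilde E=E+E_0$, and let $y<y'$ be two roots of $E$. Then

$$\frac1{E_0E}+\frac{x-y'}{(y'-y)E\tilde E}=\frac1{E_0\tilde E}+\frac{x-y}{(y'-y)E\tilde E}.$$

The four terms have the required types and are positive for large $x$. Only the first is regular at the roots of $\tilde E$, so the two sides are not rearrangements of each other.

*Part 2, necessity.* If two components have $d_i\le0$, a small constant can be moved from one to the other whenever both are positive on $[-1,1]$. This happens on an open set of parameters.

Suppose instead that at most one component has $d_i\le0$, and that components 1 and 2 have $p_i\ge1$ and $d_i\le1$ and are not both AR(1). Consider the nonempty open set of parameters where

$$f_i=G_i+\sum_{j=1}^{p_i}\frac{r_{ij}}{y_{ij}-x},\qquad i=1,2.$$

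Here $r_{ij}>0$, the points $y_{ij}>1$ are distinct, and $G_i$ is a polynomial of degree $-d_i$ that is positive on $[-1,1]$, or $G_i=0$ if $d_i=1$. Exchanging one fraction between $f_1$ and $f_2$ preserves the types, the positivity and the sum. It is not a rearrangement, because at least one of the two functions has another term.

*Part 2, sufficiency.* For almost every $\boldsymbol\theta$, the function $f=\sum f_i$ has $\sum p_i$ simple poles. We claim that, for almost every $\boldsymbol\theta$, a set of these poles has residue sum zero only if it is a union of pole sets of components with $d_i\ge2$.

First fix one component $f_i=N/D$. Consider the residue sums over the nonempty sets of its poles, omitting the full set if $d_i\ge2$. None of them vanishes identically as a function of $N$ and the roots of $D$. For a proper subset, the sum is unbounded when a root inside the subset approaches a root outside it at which $N\neq0$. For the full set with $d_i\le1$, the sum is linear in $N$ and is nonzero at $N=x^{p_i-1}$.

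The product of these sums is symmetric in the roots, so it is a nonzero rational function of the coefficients of $f_i$. These coefficients depend rationally on the parameters and fill an open set. Hence the product is nonzero for almost every $(\phi_i,\vartheta_i)$.

Given such polynomials for all $i$, the residue sum of $f$ over any set of poles is a linear form in $(\sigma_1^2,\dots,\sigma_K^2)$. This form is nonzero unless the set is a union of the stated kind. The claim follows from Fubini's theorem.

Now take such a $\boldsymbol\theta$, and let $f=\sum\tilde f_j$ come from $\tilde{\boldsymbol\theta}\in\boldsymbol\Theta^*$. By counting, the pole sets of the $\tilde f_j$ partition the poles of $f$. If $d_j\ge2$, the residues of $\tilde f_j$ sum to zero, so its pole set is a nonempty union of pole sets of functions $f_i$ with $d_i\ge2$.

These unions are disjoint and as numerous as such $f_i$, so each is the pole set of a single $f_i$. Then $\tilde f_j=f_i$, since both vanish at infinity and have the same principal parts.

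Subtract these components from $f$. The polynomial part of the remainder belongs to the only component with $d_i\le0$, if there is one. Its principal parts either all belong to one component or belong one each to AR(1) components. So all the components are determined up to permutation. $\square$

### A.7. Proof of Corollary 3.1

By (C1), $(W_t)$ is stationary and ergodic with finite variance, so $\hat{\boldsymbol\varphi}\to\boldsymbol\varphi(\boldsymbol\theta_0)$ almost surely. The objective at $\hat{\boldsymbol\theta}$ is at most its value at $\boldsymbol\theta_0$, which tends to zero. By continuity, every limit point $\boldsymbol\theta$ of $\hat{\boldsymbol\theta}$ in the compact set $\mathcal K$ satisfies $\boldsymbol\varphi(\boldsymbol\theta)=\boldsymbol\varphi(\boldsymbol\theta_0)$. Under (O), Theorem 2.1 shows that $\boldsymbol\theta$ is a permutation of $\boldsymbol\theta_0$.

If (O) fails, Theorem 2.1 gives two inequivalent parameters with the same covariance function, and hence the same Gaussian law. No estimator can be consistent at both. $\square$

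## References

Balan, R., Jourjine, A. and Rosca, J. (1999). AR processes and sources can be reconstructed from degenerate mixtures. *Proceedings of ICA'99*, Aussois.

Gourieroux, C. and Jasiak, J. (2023). Dynamic deconvolution and identification of independent autoregressive sources. *Journal of Time Series Analysis* 44, 151–180.

Granger, C. W. J. and Morris, M. J. (1976). Time series modelling and interpretation. *Journal of the Royal Statistical Society, Series A* 139, 246–257.

Guerrier, S. and Molinari, R. (2016). On the identifiability of latent models for dependent data. arXiv:1607.05884.

Guerrier, S., Molinari, R., Victoria-Feser, M.-P. and Xu, H. (2020). Robust two-step wavelet-based inference for time series models. arXiv:2001.04214.

Hotta, L. K. (1989). Identification of unobserved components models. *Journal of Time Series Analysis* 10, 259–270.

Mahdi, A., Meshkat, N. and Sullivant, S. (2014). Structural identifiability of viscoelastic mechanical systems. *PLoS ONE* 9. arXiv:1308.4950.

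Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.
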